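\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\query}{\textsc{Query}}

\title{Almost Tight Bounds for Graph Reconstruction\\ with Silent Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph reconstruction, we learn the edges of a connected bounded-degree graph on $n$ vertices by asking for distances. The $n^{4/3+o(1)}$-query algorithm of Buraczewski and Gawrychowski handles one subset of vertices at a time, but relies on queries outside that subset. We ask how much such queries are worth. Suppose that only a set $S$ of $s$ vertices can be queried, that the other $h=n-s$ vertices are \emph{silent}, and that we want the subgraph induced by $S$. For every fixed degree bound $\Delta\ge3$, we show that the randomized query complexity is
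\[ s\cdot\min\{s,\ h+1,\ \sqrt n\} \]
up to factors $n^{o(1)}$. Thus $n^{1+o(1)}$ queries suffice when no vertex is silent, every silent vertex costs about $n$ more, and $\sqrt n$ silent vertices already force $n^{3/2-o(1)}$ queries, which is as bad as it gets. We count only queries: when $h+1$ attains the minimum, our algorithm takes exponential time.
\end{abstract}

\section{Introduction}

Suppose that we want to learn a network by measuring distances between its nodes, and that some nodes never respond. They still forward traffic, so they affect every measurement, but they cannot be the endpoint of one. We would like to find all links between the responsive nodes with as few measurements as possible. How does the cost depend on the number of silent nodes?

Without silent nodes, this is the problem of reconstructing a graph from distance queries. For connected graphs of bounded degree, Kannan, Mathieu, and Zhou~\cite{KMZ18} gave a randomized algorithm with $\tilde\Oh(n^{3/2})$ queries and asked whether a near-linear number is enough. Bastide and Groenland~\cite{BG25} proved that $\Omega(n\log n)$ queries are needed. Recently, Buraczewski and Gawrychowski~\cite{BG26} lowered the upper bound to $n^{4/3+o(1)}$ by recursively subdividing Voronoi cells.

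Their recursion leads directly to our question. A subproblem asks for the subgraph induced by a set $S$, and it is solved with centers taken from outside $S$. They give two reasons for this. First, balanced Voronoi cells with centers in $S$ need not exist~\cite[Appendix~B]{BG26}. Second, Bastide~\cite[Theorem~2.7]{Bas} (we rely on the account in~\cite{BG26}) found sets $S$ that require $\tilde\Omega(|S|^2)$ queries when all queries stay inside $S$. This leaves two things open. Is exhaustive search still unavoidable when $S$ is, say, half of the graph? And can a small number of silent vertices do any harm?

\paragraph{Our results} We answer both questions, for all sizes of $S$. Write $s=|S|$, $h=n-s$, and
\[ \mu=\min\{s,\ h+1,\ \sqrt n\}. \]

\begin{theorem}\label{thm:upper}
Fix $\Delta$ and $\eta>0$. Let $G$ be a connected $n$-vertex graph of maximum degree at most $\Delta$, and let $S$ be a set of its vertices. There is a Las Vegas algorithm that, given $n$, $S$, and distance queries between vertices of $S$, recovers $G[S]$ using $\Oh(n^{\eta}\cdot s\mu)$ queries in expectation.
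\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $C$ with the following property. Whenever $\mu\ge C\log^2 n$, there are a connected $n$-vertex graph $G_0$ of maximum degree $3$ and a set $S$ of $s$ vertices such that the following task takes $\Omega(s\mu/\log^4 n)$ queries inside $S$ in expectation. Knowing $G_0$, decide with probability at least $\frac23$ whether the input is $G_0$, or is a graph of maximum degree $3$ obtained from $G_0$ by adding one edge inside $S$.
\end{theorem}

\noindent For $\mu<C\log^2n$, the elementary bound $\Omega(s)$ is within a polylogarithmic factor of $s\mu$.\footnote{Let $s\ge8$ and place $S$ in random order at the beginning of a path. After $s/4$ queries at least four vertices of $S$ are untouched, and their order is still uniform, whereas $G[S]$ determines it up to reversal.} Hence, for fixed $\Delta\ge 3$, the complexity is $s\mu\cdot n^{\pm o(1)}$.

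In particular, exhaustive search is almost optimal for $s\le\sqrt n$, and it can be beaten by a polynomial factor once $s\ge n^{1/2+\Omega(1)}$, although balanced Voronoi cells are unavailable. For $h\le\sqrt n$ the complexity is $(h+1)\cdot n^{1\pm o(1)}$, so the bound of~\cite{BG26} survives about $n^{1/3}$ silent vertices and no more. The case $h=0$ gives $\Oh(n^{1+\eta})$ queries for ordinary reconstruction, compared with $n^{4/3+o(1)}$ in~\cite{BG26}.

We minimise queries and not time. The algorithm for $\mu=\min\{s,\sqrt n\}$ runs in expected polynomial time. The one for $\mu=h+1$, unlike the algorithm of~\cite{BG26}, takes exponential time, because it lets all graphs consistent with the answers vote. The constants in Theorem~\ref{thm:upper} grow rapidly with $1/\eta$.

\paragraph{Related work} Unresponsive routers are a familiar obstacle in topology inference~\cite{YVCW03}. Restricting the queries to some of the vertices is standard for evolutionary trees, where only leaves are observed~\cite{Hei89}, and it has been studied for sparse random graphs~\cite{AHK13}. We are not aware of earlier worst-case bounds for bounded-degree graphs that depend on the number of silent vertices.

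We borrow several tools. Ruling out an edge by a third vertex whose distances to the endpoints differ by at least two is the basis of the algorithm of Mathieu and Zhou~\cite{MZ23}. Lemma~\ref{lem:split} is region growing~\cite{AP90,Sey95}, in the form that Indyk~\cite{Ind01} used for $\ell_\infty$. The sets $C(w)$ in Lemma~\ref{lem:inside} imitate the clusters of Thorup and Zwick~\cite{TZ01}. Splitting at a median is the idea behind binary search in graphs~\cite{EKS16}, and our predictions come from the halving algorithm~\cite{Lit88}. Simulating a clique by binary trees and private paths is familiar from distance labeling~\cite{GPPR04}. All lemmas that we need are proved below.

\section{Preliminaries}

\paragraph{Graphs} The input $G=(V,E)$ is connected, undirected, and unweighted, with degrees at most $\Delta$, where $\Delta\ge2$ is a constant. We assume that $n=|V|$ is large. The vertices of $V\setminus S$ are \emph{silent}. Edges at silent vertices are in general not determined by the answers, which is why we ask for $G[S]$.

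\paragraph{Distances} We write $\delta(u,v)$ for the distance in the whole graph $G$, and $N_j(v)=\{u\in V:\delta(u,v)\le j\}$. Note that $|N_j(v)|\le\Delta^{j+1}$.

\paragraph{Queries} For $A,A'\subseteq S$, $\query(A,A')$ retrieves all distances between $A$ and $A'$ at cost $|A|\cdot|A'|$. A vertex of $S$ is \emph{cleared} once we know all its neighbors in $S$.

\paragraph{Parameters} We fix an integer $k\ge3$, eventually $k\ge 3/\eta$, and put
\[ K=n^{1/k},\qquad \rho=2k\lceil\log_2(3\ln n)\rceil .\]
The notation $\tilde\Oh$ hides powers of $\log n$ whose exponents may depend on $k$ and $\Delta$. In particular, $\Delta^{\Oh(\rho)}=\tilde\Oh(1)$.

\paragraph{Cells} A \emph{cell} is a pair $(X,Y)$ with $X\subseteq Y\subseteq S$ such that $Y$ contains every neighbor in $S$ of every vertex of $X$. We call $X$ the \emph{sources} and $|Y|$ the \emph{size} of the cell. $\query(X,Y)$ clears all sources.

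\paragraph{Landmarks} For a nonempty set of \emph{landmarks} $Z\subseteq S$, let
\[ \delta_Z(u,v)=\max_{z\in Z}|\delta(z,u)-\delta(z,v)| .\]
This is a pseudometric with $\delta_Z\le\delta$, and it is known on $Y$ after $\query(Z,Y)$. A vertex $c\in Y$ is \emph{crowded} if $\delta_Z(c,v)\le\rho$ for more than $\frac23|Y|$ vertices $v\in Y$. We say that $Z$ \emph{scatters} $Y$ if no vertex of $Y$ is crowded.

\section{Technical Overview}

\subsection{Challenges in extending prior work}

The algorithms of~\cite{KMZ18,BG26} cover the edges by Voronoi cells. A cell can be large only if a vertex near its center is closer than all current centers to many vertices, and they deal with such a vertex by making it a center. We cannot do that if the vertex is silent, and by~\cite[Appendix~B]{BG26} there may be no substitute in $S$. We therefore give up Voronoi cells and use balls of $\delta_Z$. Any landmarks that scatter a cell allow us to split it with little overlap, so the whole problem is to find such landmarks.

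\subsection{This paper}

\paragraph{Many silent vertices} Random landmarks from the cell itself fail only if most of its vertices are almost equidistant. Then few pairs can share the midpoint of a shortest path. As there are only $n$ possible midpoints, silent or not, $\tilde\Oh(\sqrt n)$ random landmarks suffice.

\paragraph{Few silent vertices} Suppose that $w$ locally minimises the median distance to a cell. Then the vertices near $w$ scatter the cell, since otherwise moving towards a crowded vertex would decrease the median. To use this, we need to know the neighborhood of $w$, which is a part of the problem we are solving. We break the circle by clearing a growing ball around a root $a$, and by adding the penalty $(1-\eps)\delta(a,w)$ to the median. Either the minimiser lies in the cleared ball and we can split the cell, or most of the cell has small diameter. Such pieces are handled by recursive calls with nearby roots and smaller radii. Whenever a silent vertex spoils this plan, we locate a new vertex close to a silent one, query it against all of $S$, and restart. This happens $\tilde\Oh(h)$ times.

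\paragraph{Lower bound} We take $t$ pairwise equidistant ports, hang many long paths from them, and hide an edge between the ends of two paths. The shortest paths from a port to the other ports must branch, and the branching vertices are good landmarks. There are about $t^2$ of them, so silencing them all would prove only a bound of about $s\sqrt h$. Instead, we give each of them a detour to \emph{all} ports that is longer by just one, which makes it useless for ruling out edges. The detour branches too, so it needs its own detour. After $\Oh(\log t)$ rounds, the accumulated slack pays for merging all detours into one tree. Only this last part, with $\tilde\Oh(t)$ vertices, has to be silent.

\section{Splitting a Cell}

\begin{lemma}\label{lem:split}
Let $(X,Y)$ be a cell and let $Z$ scatter $Y$. After $\query(Z,Y)$, we can compute without further queries cells $(X_i,Y_i)$ such that the sets $X_i$ partition $X$, $Y_i\subseteq Y$, $|Y_i|\le\frac23|Y|$, and $\sum_i|Y_i|^{1+1/k}\le|Y|^{1+1/k}$.
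\end{lemma}

\begin{proof}
We maintain a cell $(X',Y')$, initially $(X,Y)$. While $X'\ne\emptyset$, pick $c\in X'$, and let $U_j=\{v\in Y':\delta_Z(c,v)\le j\}$ and $\beta_j=|U_j|/|Y|$. We claim that some odd $j<\rho$ satisfies
\begin{equation}\label{eq:grow}
\beta_{j+1}^{1+1/k}\le\beta_{j-1}.
\end{equation}
Otherwise, as $\beta_0\ge1/n$ and $(1+1/k)^k\ge2$, we would have $\ln(1/\beta_\rho)<(1+1/k)^{-\rho/2}\ln n\le\frac13$. Then $\beta_\rho>\frac23$, so $c$ would be crowded.

Output $(X'\cap U_j,\,U_{j+1})$, and continue with $(X'\setminus U_j,\,Y'\setminus U_{j-1})$. Both pairs are cells, because $\delta_Z(c,\cdot)$ changes by at most one along an edge. We have $|U_{j+1}|\le|U_\rho|\le\frac23|Y|$, and~\eqref{eq:grow} says that $|U_{j+1}|^{1+1/k}\le|U_{j-1}|\cdot|Y|^{1/k}$. The removed sets $U_{j-1}$ are disjoint, which gives the bound on the sum.
\end{proof}

\begin{lemma}\label{lem:tree}
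Start from a cell of size $y$. Repeatedly replace a cell either by the output of Lemma~\ref{lem:split}, or by one cell of at most $\frac23$ of its size. Then the total size of all cells that ever appear is $\Oh(Ky\log n)$.
\end{lemma}

\begin{proof}
The recursion has depth $\Oh(\log n)$. At every depth, the sum of $|Y|^{1+1/k}$ over the cells is at most $y^{1+1/k}\le Ky$.
\end{proof}

\section{Algorithm for Many Silent Vertices}

Put $b_0=\Delta^{\rho+2}$, $\theta=1/(4b_0\sqrt n)$, and $t_0=\lceil 3\theta^{-1}\ln n\rceil=\tilde\Oh(\sqrt n)$.

\begin{lemma}\label{lem:inside}
Let $Y\subseteq S$ with $|Y|\ge t_0$, and let $Z$ consist of $t_0$ independent uniform samples from $Y$. Then $Z$ scatters $Y$ with probability at least $1-\frac1n$.
\end{lemma}

\begin{proof}
Let $y=|Y|$. With probability at least $1-n^2(1-\theta)^{t_0}\ge1-\frac1n$, every pair $c,u\in Y$ with $\delta_Z(c,u)\le\rho$ has at most $\theta y$ vertices $z\in Y$ with $|\delta(z,u)-\delta(z,c)|>\rho$. Assume this, and suppose that $c$ is crowded. Let $A=\{u\in Y:\delta_Z(c,u)\le\rho\}$ and $g(z)=\delta(c,z)$. Call $z\in Y$ \emph{exceptional} for $u\in A$ if $|\delta(u,z)-g(z)|>\rho$. Each $u\in A$ has at most $\theta y$ exceptional vertices.

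For every $w\in V$, silent or not, define
\[ C(w)=\{u\in A:2\delta(w,u)<g(u)-\rho\},\qquad C^+(w)=\{u\in A:2\delta(w,u)\le g(u)+\rho+1\}.\]
If $C(w)\neq\emptyset$, let $u$ be its element with the smallest $g(u)$. Every $z\in C(w)$ satisfies
\[ \delta(u,z)<\tfrac12\bigl(g(u)+g(z)\bigr)-\rho\le g(z)-\rho, \]
so it is exceptional for $u$. Hence $|C(w)|\le\theta y$.

Now take $u\in C^+(w)$. Either $u\in N_\rho(w)$, or $u\in C(w')$, where $w'$ is the vertex at distance $\rho+1$ from $w$ on a shortest path to $u$. As $\theta y\ge1$, we get
\[ |C^+(w)|\le b_0+b_0\theta y\le\frac{y}{2\sqrt n}.\]

Consider the ordered pairs $(u,v)\in A^2$ in which neither vertex is exceptional for the other. There are at least $(\frac49-2\theta)y^2>y^2/4$ of them. Each has $\delta(u,v)\le\min\{g(u),g(v)\}+\rho$, so both $u$ and $v$ lie in $C^+(w)$, where $w$ is a middle vertex of a shortest path between them. But $\sum_{w\in V}|C^+(w)|^2\le y^2/4$, a contradiction.
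\end{proof}

\begin{lemma}\label{lem:many}
$G[S]$ can be recovered by a Las Vegas algorithm with $\tilde\Oh(Ks\sqrt n)$ queries and polynomial time, both in expectation.
\end{lemma}

\begin{proof}
Start from the cell $(S,S)$. If a cell $(X,Y)$ has size less than $t_0$, call $\query(X,Y)$. The sources of these cells partition $S$, so this costs at most $st_0$ in total. For a larger cell, sample $Z$ and call $\query(Z,Y)$ until $Z$ scatters $Y$, and then apply Lemma~\ref{lem:split}. This takes $\Oh(t_0|Y|)$ queries in expectation, and Lemma~\ref{lem:tree} bounds the sum.
\end{proof}

\section{Recursive Algorithm for Few Silent Vertices}

In this section we use $\tilde\Oh(K^2n(h+1))$ queries. We set
\[ \eps=32^{-k},\qquad r=3\rho/\eps,\qquad x_0=2r/\eps,\qquad b=\Delta^{x_0+1}=\tilde\Oh(1).\]

The algorithm keeps a set $B\subseteq S$ of \emph{beacons}, initially empty, whose distances to all of $S$ have been queried. It proceeds in \emph{runs}, during which $B$ is fixed. A run either clears all of $S$, or ends by \emph{reporting} a vertex of $S\setminus B$ within distance $r$ of a silent vertex. That vertex becomes a beacon and a new run begins. There are thus at most $bh+1$ runs.

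A recursive call works inside a ball. Because of silent vertices, we may know only a part of that ball, with the following closure property.

\begin{definition}
An \emph{$(a,\ell)$-region} is a set $R\subseteq S\cap N_{2\ell}(a)$ on which $\delta(a,\cdot)$ is known, and which contains $a$, all beacons in $N_{2\ell}(a)$, and every vertex of $S\cap N_{2\ell}(a)$ that has a neighbor in $R$.
\end{definition}

Given such a region, procedure \textsc{Clear} (Algorithm~\ref{alg:clear}) clears $R\cap N_\ell(a)$. A run is the call with an arbitrary $a\in S$, with $R=S$, and with $\ell$ the least power of two that is at least $n$.

\begin{algorithm}
\caption{Clearing $R\cap N_\ell(a)$, where $R$ is an $(a,\ell)$-region.}\label{alg:clear}
\begin{algorithmic}[1]
\Function{Clear}{$a,\ell,R$}
\State $\query(R\cap N_{\min\{x_0,\ell\}}(a),\,R)$\label{line:base}
\State $x\gets x_0$
\While{$x<\ell$} \Comment{$R\cap N_x(a)$ is cleared}
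  \State $\sigma\gets$ the power of two in $(\eps x/2,\,\eps x]$
  \State \Call{Decompose}{$a,\ell,R,x$} \Comment{may end the run}
  \While{some $a'\in R\cap N_{x+\sigma}(a)$ is not cleared}
    \State $(\ell',R',W')\gets\Call{Explore}{a'}$
    \If{$W'$ meets the witness set of an earlier call of this run with radius $\ell'$}\label{line:test}
       \State report a vertex as in Lemma~\ref{lem:overlap} and end the run
    \EndIf
    \State \Call{Clear}{$a',\ell',R'$} \Comment{$W'$ is the \emph{witness set} of this call}
  \EndWhile
  \State $x\gets x+\sigma$
\EndWhile
\EndFunction
\end{algorithmic}
\end{algorithm}

In the next three subsections we fix one iteration of the outer loop. Thus $x_0\le x<\ell$, the set $R\cap N_x(a)$ is cleared, $\eps x<2\sigma$, and $4\rho+3\le r\le\sigma$.

\subsection{Choosing landmarks}\label{sec:landmarks}

Consider a cell $(X,Y)$ with $Y\subseteq R$. Let $P$ consist of an odd number $p=\Theta(\log n)$ of independent uniform samples from $Y$, where $p\ge126\ln n$. For $z\in S$, let $\Phi(z)$ be the median of the distances from $z$ to the samples, and let
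\[ \Psi(z)=\Phi(z)+(1-\eps)\,\delta(a,z).\]
Call $P$ \emph{good} if for all $z\in S$ and $c\in Y$ the following holds: whenever $|\delta(z,v)-\delta(z,c)|\le\rho$ for more than $\frac23|Y|$ vertices $v\in Y$, we have $|\Phi(z)-\delta(z,c)|\le\rho$. By Hoeffding's inequality, $P$ is good with probability at least $1-n^2e^{-p/18}\ge1-n^{-5}$. Until Section~\ref{sec:total} we assume that all samples are good.

Call $w\in R\cup B$ \emph{deep} if $\delta(a,w)\le x-r$. A deep vertex lies in $R$. Let $L(w)$ be the set of vertices that can be reached from it by at most $r$ edges of $G[S]$. By the definition of a region, $L(w)\subseteq R\cap N_x(a)$. These vertices are cleared, so we know $L(w)$. For $w$ that is not deep, put $L(w)=\{w\}$. In both cases, let
\[ Z(w)=L(w)\cup\{a\}\cup B\ \subseteq\ R\cup B .\]

\begin{lemma}\label{lem:min}
We can find $w\in R\cup B$ with $\Psi(w)\le\Psi(z)$ for all $z\in Z(w)$ by a sequence of batches of $\tilde\Oh(1)$ queries each. Over the whole algorithm, only $\Oh(n\log n)$ batches are not the last one of their sequence.
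\end{lemma}

\begin{proof}
Consider all connected graphs of maximum degree at most $\Delta$, on $S$ and $h$ further labeled vertices, that agree with all answers received so far. Initially there are at most $n^{\Delta n}$ of them, and $G$ is always one. \emph{Predict} every distance inside $S$ to be its most frequent value among these graphs. Distances that have been queried are predicted correctly.

Compute $\Psi$ on $R\cup B$ from the predictions, let $w$ be a minimiser, and call $\query(Z(w)\setminus B,\,P)$. This batch has at most $(b+1)p$ queries. If all answers are as predicted, then the computed values of $\Psi$ on $Z(w)$ are the true ones, and we return $w$. Otherwise we update the predictions and repeat. An answer other than the predicted one was given by at most half of the graphs, so there are at most $\Delta n\log_2n$ repetitions in total.
\end{proof}

\subsection{Decomposing a region}

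The next lemma gives each vertex a list of possible neighbors. The closer the vertex is to the cleared ball, the more local its list is.

\begin{lemma}\label{lem:decompose}
Procedure \textnormal{\textsc{Decompose}} either reports a vertex, or achieves the following. Every $u\in R$ with $\delta(a,u)<2\ell$ is cleared or receives a list $Y(u)\subseteq R$ that contains all its neighbors in $S$ and satisfies
\begin{equation}\label{eq:local}
\delta(u,v)\le2\bigl(\delta(a,u)-x+4\sigma\bigr)\qquad\text{for all }v\in Y(u).
\end{equation}
It uses $\tilde\Oh(K|R|)$ queries, apart from the repetitions in Lemma~\ref{lem:min} and $2s$ queries for a report.
\end{lemma}

\begin{proof}
Since $R$ is a region, $(R\cap N_{2\ell-1}(a),\,R)$ is a cell. We process it recursively. If a cell $(X,Y)$ has size at most $2b$, we clear its sources by $\query(X,Y)$. Otherwise we sample $P$, find $w$ by Lemma~\ref{lem:min}, put $Z=Z(w)$, and call $\query(Z\setminus B,\,Y)$. If $Z$ scatters $Y$, we recurse on the cells of Lemma~\ref{lem:split}. If not, let $c$ be crowded. As $P$ is good,
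\begin{equation}\label{eq:median}
|\Phi(z)-\delta(z,c)|\le\rho\qquad\text{for all }z\in Z .
\end{equation}

\emph{Case 1: $w$ is not deep.} Let $U_j=\{v\in Y:\delta_Z(c,v)\le j\}$. We give the list $U_{\rho+2}$ to every $u\in X\cap U_{\rho+1}$, and recurse on $(X\setminus U_{\rho+1},\,Y\setminus U_\rho)$. As in Lemma~\ref{lem:split}, the list contains the neighbors of $u$, and the remaining pair is a cell. Its size is less than $|Y|/3$.

It remains to check~\eqref{eq:local}. From $\Psi(w)\le\Psi(a)=\Phi(a)$, $\delta(a,w)>x-r$, and~\eqref{eq:median}, we get
\[ \Phi(w)\le\delta(a,c)+\rho-x+\eps x+r .\]
Let $u\in X\cap U_{\rho+1}$ and $v\in U_{\rho+2}$. Since $a,w\in Z$, we have $\delta(a,c)\le\delta(a,u)+\rho+1$ and $\delta(w,v)\le\delta(w,c)+\rho+2\le\Phi(w)+2\rho+2$. Therefore
\[ \delta(w,v)\le\delta(a,u)-x+\eps x+r+4\rho+3\le\delta(a,u)-x+4\sigma .\]
This also holds for $v=u$, so~\eqref{eq:local} follows from the triangle inequality.

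\emph{Case 2: $w$ is deep.} We show that we can report a vertex. First, $\delta(w,c)\ge r$, since otherwise $N_{r+\rho}(w)$ would contain more than $\frac23|Y|>b$ vertices. Call $\query(\{w,c\},S)$. Among the vertices of $S$ that lie on a shortest path from $w$ to $c$ and have distance at least $r$ from $w$, let $v$ be one closest to $w$. It exists because $c$ qualifies. Let $j=\delta(w,v)$.

If $v\in Z$, then~\eqref{eq:median} gives $\Phi(v)\le\delta(w,c)-j+\rho\le\Phi(w)-j+2\rho$. As $\delta(a,v)\le\delta(a,w)+j$, we obtain
\[ \Psi(v)\le\Psi(w)+2\rho-\eps j<\Psi(w), \]
contrary to the choice of $w$. So $v\notin B$ and $v\notin L(w)$. Take a shortest path from $w$ to $v$. If $j=r$, it contains a silent vertex, because $v\notin L(w)$. If $j>r$, the predecessor of $v$ on it is silent, by the choice of $v$. Either way, $v$ is within distance $r$ of a silent vertex, and we report it.

Apart from the excluded queries, every cell costs $\tilde\Oh(1)$ times its size. Lemma~\ref{lem:tree} completes the proof.
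\end{proof}

\subsection{Finding a smaller region}

\begin{lemma}\label{lem:explore}
Let $a'\in R\cap N_{x+\sigma}(a)$. After \textnormal{\textsc{Decompose}}, procedure \textnormal{\textsc{Explore}} finds a power of two $\ell'<\ell$, an $(a',\ell')$-region $R'$, and a set $W'\subseteq S\cap N_{\ell'/2}(a')$ with $|R'|\le K|W'|$. It uses $\Oh(K|W'|)$ queries, and never more than $\Oh(n)$.
\end{lemma}

\begin{proof}
Let $\ell_j=32^j\sigma$ for $j=0,\dots,k-1$, and note that $\ell_j\le x/32$. Attempt number $j$ is the following search. To \emph{visit} a vertex means to query its distance to $a'$, which we do at most once per attempt. We visit $a'$ and all beacons in $N_{2\ell_j}(a')$. Every visited vertex $u\in N_{2\ell_j}(a')$ is \emph{expanded}: we visit its neighbors in $S$ if it is cleared, and all of $Y(u)$ otherwise. We abort the attempt as soon as more than $K^{j+1}$ vertices have been visited.

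Every $u\in N_{2\ell_j}(a')$ has $\delta(a,u)\le x+3\ell_j<2\ell$. By induction and the definition of a region, all visited vertices thus lie in $R$, and Lemma~\ref{lem:decompose} applies to every expanded vertex. By~\eqref{eq:local}, each visited vertex is within distance
\[ 2\ell_j+2(3\ell_j+4\sigma)\le16\ell_j \]
of $a'$.

We make attempts $0,1,\dots$ until one of them, say number $j$, is not aborted. This happens at the latest for $j=k-1$, because $K^k=n$. Let $\ell'=\ell_j$, and let $R'$ be the set of vertices expanded in this attempt. It is an $(a',\ell')$-region with at most $K^{j+1}$ vertices. If $j=0$, put $W'=\{a'\}$. Otherwise let $W'$ be the set visited in attempt $j-1$, which lies within distance $16\ell_{j-1}=\ell'/2$ of $a'$. In both cases $|W'|\ge K^j$, and all attempts together use $\Oh(K^{j+1})$ queries.
\end{proof}

\begin{lemma}\label{lem:overlap}
If the test in line~\ref{line:test} succeeds, we can report a vertex after $s$ queries.
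\end{lemma}

\begin{proof}
Let the earlier call be $\textsc{Clear}(a'',\ell',R'')$. It has finished, because all unfinished calls have radius at least $\ell>\ell'$. Hence $R''\cap N_{\ell'}(a'')$ is cleared. The two witness sets intersect, so $\delta(a',a'')\le\ell'$. As $a'$ is not cleared, $a'\notin R''$.

Call $\query(\{a''\},S)$, and let $v$ be a vertex of $S\setminus R''$ closest to $a''$. Then $0<\delta(a'',v)\le\ell'$, and $v$ is not a beacon because $R''$ is a region. Let $u$ precede $v$ on a shortest path from $a''$. If $u\in S$, then $u\in R''$ by the choice of $v$, and so $v\in R''$, a contradiction. Thus $u$ is silent, and we report $v$.
\end{proof}

\subsection{Analysis of the recurrence}\label{sec:total}

\begin{lemma}\label{lem:few}
$G[S]$ can be recovered by a Las Vegas algorithm with $\tilde\Oh(K^2n(h+1))$ queries in expectation.
\end{lemma}

\begin{proof}
First assume that all samples are good. Line~\ref{line:base} clears $R\cap N_{\min\{x_0,\ell\}}(a)$, because the neighbors in $S$ of these vertices lie in $R$. Every recursive call has a smaller radius and clears its own root. By induction on the radius, each call therefore clears $R\cap N_\ell(a)$ unless the run ends first.

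Consider one run. In a call, line~\ref{line:base} costs at most $b|R|$. The outer loop is executed $\Oh(\log n)$ times, since it multiplies $x$ by at least $1+\eps/2$. By Lemma~\ref{lem:decompose}, a call thus costs $\tilde\Oh(K|R|)$, not counting explorations, recursive calls, repetitions, and a report. For the topmost call this is $\tilde\Oh(Kn)$. By Lemma~\ref{lem:explore}, any other call, together with the exploration that created it, costs $\tilde\Oh(K^2|W|)$, where $W$ is its witness set.

Line~\ref{line:test} guarantees that calls with the same radius have disjoint witness sets, whichever calls they were made from. There are $\Oh(\log n)$ possible radii, so all calls of the run together cost $\tilde\Oh(K^2n)$. One last exploration, the report, and querying the new beacon add $\Oh(n)$. There are at most $bh+1$ runs, and all repetitions in Lemma~\ref{lem:min} cost $\tilde\Oh(n)$ in total. This gives the claimed bound.

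The bound is below $n^4$, and every sample $P$ is followed by a query. So with probability at least $1-\frac1n$ all samples are good. A bad sample can invalidate~\eqref{eq:local} or a report. It cannot invalidate a cell, a region, or the neighbors found for a cleared vertex. Hence we may start afresh whenever the bound is exceeded or a step cannot be carried out, and the output is always correct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $k\ge3/\eta$, so that $\tilde\Oh(K^2)=\Oh(n^\eta)$. If $\mu=s$, query all pairs. If $\mu=\sqrt n$, use Lemma~\ref{lem:many}. Otherwise $\mu=h+1\le\sqrt n$, so $n\le2s$, and we use Lemma~\ref{lem:few}.
\end{proof}

\section{Lower Bound}

\subsection{The graph}

The construction has two parameters, $t=2^d$ with $d\ge1$ and a power of two $m$, both at most $n$. Let
\[ \Lambda=4d+2,\qquad \lambda=\Lambda(2d+1)+1,\qquad D=2\lambda-\Lambda .\]
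A \emph{diamond} consists of two complete binary trees of depth $d$ with their leaves identified. The two roots are its \emph{poles}. The $t$ common leaves form its \emph{equator} and are labeled $1,\dots,t$. The graph $G_0$ has five parts.

\begin{itemize}
\item \emph{Chains.} For $i=1,\dots,t$, chain $i$ consists of a \emph{port} $p_i$, diamonds $0,\dots,\Lambda-1$, and an \emph{end} $e_i$. They are connected in this order by single edges attached to the poles. The \emph{position} $\pi(w)$ of a vertex is its distance from the port within the chain. The equator of diamond $f$ has position $q_f=f(2d+1)+d+1$, and $\pi(e_i)=\lambda$.

\item \emph{Cross paths.} For every $f$ and every two chains $i\ne j$, a path of length $D+f-2q_f$ joins the equator vertex $j$ of diamond $f$ of chain $i$ to the equator vertex $i$ of diamond $f$ of chain $j$. These lengths lie between $2d+1$ and $D$.

\item \emph{Top.} Take two complete binary trees $T_1,T_2$ of depth $d$ and join their roots by an edge. The leaves of $T_1$ are $e_1,\dots,e_t$. The $j$-th leaf of $T_2$ is joined to $p_j$ by a path of length $D/2=\lambda-2d-1$. This gives a route of length $\lambda$ from every end to every port. Let $H$ be the set of vertices of this part other than the ends and the ports.

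\item \emph{Bundles.} Each port is adjacent to the root of its own complete binary tree with $m$ leaves. Each leaf starts a path of length $L$, called a \emph{leg}, whose last vertex is a \emph{terminal}.

\item \emph{Padding.} A binary tree of logarithmic depth brings the number of vertices to $n$. It hangs from the equator vertex $1$ of diamond $0$ of chain $1$, which has no cross path.
\end{itemize}

All degrees are at most $3$, and terminals have degree $1$. Deleting the legs, except for their first vertices, leaves the \emph{core}, which has diameter $\Oh(\log^2n)$. We choose $L=\Theta(\log^2n)$ to be at least this bound. Then $|H|=\Oh(t\log^2n)$, and without padding the graph has $\Oh(t^2\log^3n+tm\log^2n)$ vertices.

The point of the construction is that no vertex outside $H$ prefers more than two ports by a margin of two.

\begin{lemma}\label{lem:ports}
Every vertex $w\notin H$ has a set $J(w)$ of at most two indices such that
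\[ \delta(w,p_i)\le\delta(w,p_j)+1\qquad\text{for all $i$ and all }j\notin J(w).\]
If $w$ belongs to the bundle of $p_i$, then $J(w)=\{i\}$.
\end{lemma}

\begin{proof}
For a vertex $w$ of a chain, let $f(w)$ be the number of indices $f$ with $q_f<\pi(w)$, and let
\[ \psi(w)=D+f(w)-\pi(w).\]
A step forward along the chain decreases $\psi$ by $0$ or $1$. Its value is $D$ at the port, $D+f-q_f$ on the equator of diamond $f$, and $\lambda$ at the end. In particular, $\psi\ge\lambda\ge\pi$.

We first show that $\delta(w,p_i)\le\psi(w)+1$ for all $i$. For the port of the chain of $w$, this follows from $\pi\le\psi$. Consider any other port. If $f(w)\le\Lambda-2$, go forward to the equator vertex $i$ of diamond $f(w)+1$, take its cross path, and go back along chain $i$. The length is $D+f(w)+1-\pi(w)=\psi(w)+1$. If $f(w)\ge\Lambda-1$, go forward to the end and through the top. The length is $2\lambda-\pi(w)=D+\Lambda-\pi(w)\le\psi(w)+1$.

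Next we show that $\delta(w,p_j)\ge\psi(w)$ if $w$ is not on chain $j$. Define $\varphi=\pi$ on chain $j$ and $\varphi=\psi$ on the other chains. All ends get the value $\lambda$. A vertex at height $y$ above the leaves gets $\lambda-y$ in $T_1$, and $D/2+y$ in $T_2$. So far, the values at the two ends of an edge differ by at most one. This includes the edge between the roots, whose values are $\lambda-d$ and $\lambda-d-1$. The endpoints of a cross path have equal values, unless one of them is on chain $j$. In that case they differ by $(D+f-q_f)-q_f$, which is the length of the path. A path from $T_2$ to a port has length $D/2$ and joins the value $D/2$ to $0$ or to $D$. Hence $\varphi$ extends to all of $G_0$, changing by at most one along every edge. As $\varphi(p_j)=0$, we get $\delta(w,p_j)\ge\varphi(w)=\psi(w)$.

This proves the lemma for the vertices of chain $i$, with $J(w)=\{i\}$. Every other vertex $w\notin H$ lies in a bundle, in the padding, or inside a cross path. It reaches the ports only through one or two chain vertices, and we let $J(w)$ consist of the indices of their chains. For $j\notin J(w)$, a shortest path from $w$ to $p_j$ passes through one of these vertices, say $w'$. Then
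\[ \delta(w,p_i)\le\delta(w,w')+\delta(w',p_i)\le\delta(w,w')+\delta(w',p_j)+1=\delta(w,p_j)+1.\qedhere\]
\end{proof}

\subsection{What one query can detect}

For distinct terminals $u,v$, let $G_{uv}$ be $G_0$ with the edge $uv$ added. It has maximum degree $3$. Below, $\delta$ is always the distance in $G_0$.

\begin{lemma}\label{lem:detect}
For any $x,y\notin H$, there are at most $4m$ pairs $\{u,v\}$ for which the distance between $x$ and $y$ in $G_{uv}$ differs from $\delta(x,y)$.
\end{lemma}

\begin{proof}
If the distance differs, we can name the two terminals so that
\begin{equation}\label{eq:short}
\delta(x,u)+1+\delta(v,y)<\delta(x,y).
\end{equation}
Let $\bar x$ and $\bar y$ be the core vertices closest to $x$ and $y$. Suppose that $x$ is not on the leg of $u$ and $y$ is not on the leg of $v$. Then the left side of~\eqref{eq:short} exceeds $\delta(x,\bar x)+2L+\delta(\bar y,y)$, which is at least $\delta(x,y)$ by the choice of $L$. This is a contradiction.

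By symmetry, it suffices to show that at most $2m$ pairs satisfy~\eqref{eq:short} with $x$ on the leg of $u$. Here $x$ determines $u$. Since $\delta(x,y)\le\delta(x,u)+\delta(u,y)$, inequality~\eqref{eq:short} implies $\delta(y,u)>\delta(y,v)+1$. Let $u$ and $v$ belong to the bundles of $p_i$ and $p_j$, and let $\tau$ be the distance from any terminal to its port. If $j\notin J(y)$, then $y$ is outside the bundle of $p_j$, and Lemma~\ref{lem:ports} gives
\[ \delta(y,u)\le\delta(y,p_i)+\tau\le\delta(y,p_j)+1+\tau=\delta(y,v)+1 .\]
Hence $j\in J(y)$, which leaves at most $2m$ choices for $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c>0$ be a small constant. Let $t$ be the largest power of two with $t\le c\mu/\log^2n$, and let $m$ be the largest power of two with $tm\le cs/\log^2n$. If $C$ is large enough, then $t\ge2$, and $m\ge1$ because $\mu\le s$. As $\mu\le\sqrt n$ and $\mu\le h+1$, for small $c$ the construction fits into $n$ vertices and $|H|\le h$. Let $S$ be any set of $s$ vertices that contains all $tm$ terminals and avoids $H$.

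Consider an algorithm for the task that makes $Q$ queries in expectation on $G_0$. Choose a pair of terminals uniformly at random, and run the algorithm on $G_0$ and on $G_{uv}$ with the same random bits. The two executions coincide unless some query made on $G_0$ has a different answer in $G_{uv}$. By Lemma~\ref{lem:detect}, this has probability at most $4mQ/\binom{tm}{2}$. The outputs must differ with probability at least $\frac13$. Therefore
\[ Q\ge\frac1{12m}\binom{tm}{2}=\Omega(t\cdot tm)=\Omega\Bigl(\frac{s\mu}{\log^4n}\Bigr).\qedhere\]
\end{proof}

\end{document}
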